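\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\logit}{logit}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Seff}{S_{\mathrm{eff}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Closed Forms for the Efficient Score of the Survival Odds Ratio:\\
A Classification of Analytic Censoring Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the efficient score for a nonzero log survival odds ratio, in the proportional odds model with binary treatment and unspecified covariate effect, has a closed form in the sense of Liouville. Within a covariate stratum, and on any interval where the censoring laws are analytic in the baseline odds, we prove a dichotomy. For an explicit four-parameter family of censoring laws the score is elementary. For all other laws, and almost every odds ratio and propensity score, neither the score nor the information bound as a function of follow-up can be obtained from the nuisance functions by finitely many algebraic operations, exponentials, derivatives and integrals. With a log-logistic baseline of shape one and exponential or uniform censoring common to both arms, this holds for every nonzero effect and every propensity score. For step-function censoring we give the score explicitly.
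\end{abstract}

\section{Introduction}

The proportional odds model summarizes the effect of a treatment on survival by one odds ratio that holds at all times \citep{bennett,dd}. Under the null hypothesis its efficient score is a weighted log-rank score \citep{hf}. Away from the null the score is usually described only implicitly. In uncensored transformation models it is obtained from a Sturm--Liouville problem \citep{bickel,bkrw}, and \citet{wu} calculated the information in the uncensored two-sample proportional odds model from a pair of integral equations. Under censoring, \citet{murphy} and \citet{scharfstein} proved efficiency of maximum likelihood, and \citet{dabrowska} expressed the efficient score through the resolvent of a Fredholm equation. \citet{rbx} allow the baseline odds to be an arbitrary function of time and covariates. They arrive at an integro-differential equation for each covariate value, and single out its solution as a major obstacle to implementation. To our knowledge it has not been decided whether an explicit formula exists under censoring.

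In this paper we determine how far the efficient score can be made explicit when the censoring laws are analytic, or piecewise analytic, functions of the baseline odds. Censoring may depend on treatment and covariates. We allow any finite formula built from the nuisance functions by algebraic operations, exponentials, derivatives and integrals. This class contains the efficient score of the Cox model and the usual augmented inverse probability weighted scores. Theorem~\ref{thm:class} lists all the censoring laws for which such a formula exists for a set of odds ratios and propensity scores of positive Lebesgue measure. In particular there is no general formula, even in the classical two-sample model. Theorem~\ref{thm:examples} removes the exceptional null set for several standard censoring laws. The solvable laws include all step functions, and for these Proposition~\ref{prop:step} gives the score by a finite recursion of arctangents.

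The notion of closed form and the reduction to a Riccati equation belong to the theory begun by Liouville \citep{kolchin,rosenlicht,vdps}, and the proof of Theorem~\ref{thm:examples} counts local exponents in the manner of \citet{kovacic}. That method does not apply to Theorem~\ref{thm:class}, where the coefficients are arbitrary analytic functions. There we show that solvability at one generic parameter value forces a solution that is polynomial in the parameters, an idea that goes back to \citet{drach} for the Schr\"odinger equation. We then find all censoring laws that admit such a solution.

\subsection{Model and notation}

Let $T$ and $C$ be the failure and censoring times, $A\in\{0,1\}$ the treatment, $Z$ the covariates and $\tau$ the end of follow-up. We observe $A$, $Z$, $X=\min(T,C,\tau)$ and $\delta=1\{X=T\}$, and we assume $C\perp T\mid A,Z$. The model of \citet{rbx} is $\logit S(t\mid A,Z)=\beta A-\log R(t,Z)$, or
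\begin{equation}\label{model}
S(t\mid A,Z)=\frac{e^{\beta A}}{e^{\beta A}+R(t,Z)},
\end{equation}
with the baseline odds $R$ unspecified. Write $r=\partial_tR$, $\pi(Z)=P(A=1\mid Z)$ and $S_c(t\mid A,Z)=P(C\ge t\mid A,Z)$. Let $M$ be the martingale of the process that counts observed failures. The following is assumed throughout.

\begin{assumption}\label{ass}
We have $\beta\ne0$. The function $R(\cdot,Z)$ is absolutely continuous, with $R(0,Z)=0$ and $r>0$ almost everywhere. For some $\epsilon>0$, almost surely, $R(\tau,Z)\le1/\epsilon$, $\epsilon\le\pi(Z)\le1-\epsilon$ and $S_c(\tau\mid A,Z)\ge\epsilon$.
\end{assumption}

Calculations are made given $Z$, which we drop from the notation. Time is measured by the risk of failure in the control arm,
\[
x=x(t)=\frac{R(t)}{1+R(t)}\in[0,\rho],\qquad \rho=x(\tau)<1,
\]
and a prime denotes $d/dx$. Let $K_a(x)=S_c(t\mid a,Z)$ for $a=0,1$, and put
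\begin{equation}\label{notation}
b=\frac{e^\beta}{e^\beta-1},\quad
\kappa=\frac{\pi\,b(b-1)}{1-\pi},\quad
y=x-b,\quad
p_a=(1-x)^2K_a,\quad
q=p_0y^2+\kappa p_1 .
\end{equation}
Then $b\notin[0,1]$ and $\kappa>0$. The parameters $\beta$ and $\pi$ enter \eqref{notation} only through $b$ and $\kappa$.

\section{Closed forms for the efficient score}

We first put the projection that defines the efficient score into a form suited to the question. For a Lipschitz function $V$ of $x$, which may also depend on $Z$, let
\[
BV=\int_0^\tau(1-x)\{(1-A)V+yV'\}\,dM(t).
\]

\begin{lemma}\label{lem:score}
For each value of $Z$ there is a unique absolutely continuous pair $(V,J)$ on $[0,\rho]$ with
\begin{equation}\label{system}
J=qV'+p_0yV,\qquad J'=p_0(yV)'
\end{equation}
almost everywhere, $V(0)=1$ and $J(\rho)=0$. The efficient score for $\beta$ under model \eqref{model} is $\Seff=BV$. Equivalently,
\begin{equation}\label{score}
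\Seff=\delta(1-x)\{(1-A)V+yV'\}-(1-A)(yV+b)-A(1-b)(V-1),
\end{equation}
evaluated at $x=x(X)$. Moreover $E(\Seff^2\mid Z)=-(1-\pi)J(0)>0$.
\end{lemma}

\begin{remark}\label{rem:boundary}
The boundary conditions differ from those of \citet{rbx}. A perturbation $h$ of $R$ must satisfy $h(0,Z)=0$, a restriction that should be added to their Lemma~1. Also, the integration by parts before their equation (24) omits a boundary term: in their function $H$, the term $+\int_0^t$ should be $-\int_t^\tau$. For the score $BV$, the part of their $E(H\mid Z)$ outside the integral equals $(1-\pi)(1-x)J/y$. Their equation as printed therefore requires $J(0)=0$, which the efficient score does not satisfy. Our results concern the projection itself, as given by Lemma~\ref{lem:score}.
\end{remark}

For $0<u\le\rho$, let $I(u)$ be the value of $E(\Seff^2\mid Z)$ when follow-up is stopped at $x=u$. The information bound for $\beta$ is $E\{I(\rho)\}$.

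Now fix a value of $Z$ and an open interval $\Omega\subset(0,\rho)$ on which $K_0$ and $K_1$ are real analytic. On $\Omega$ the system \eqref{system} is equivalent to
\begin{equation}\label{ode}
y\{p_0(yV)'\}'+\kappa(p_1V')'=0,\qquad\text{that is,}\qquad (qV')'+yp_0'V=0 .
\end{equation}
A \emph{library} $\cL$ is a finite or countable set of meromorphic functions on $\Omega$ that contains $x$, $K_0$ and $K_1$. Its members are regarded as known. Let $\cF$ be the field generated by $\C$, the members of $\cL$ and all their derivatives.

\begin{definition}\label{def}
A finite set of functions has a \emph{closed form} if, on some subinterval of $\Omega$, it is contained in the last member of a chain of fields of meromorphic functions
\[
\cF=\cF_0\subset\cF_1\subset\dots\subset\cF_k,\qquad \cF_{j+1}=\cF_j(u_j),
\]
where for each $j$ either $u_j$ is algebraic over $\cF_j$, or $u_j'\in\cF_j$, or $u_j'/u_j\in\cF_j$. The efficient score has a closed form if the four functions of $x$ given by \eqref{score} for $\delta,A\in\{0,1\}$ do.
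\end{definition}

Such a chain is called a Liouvillian extension of $\cF$. The definition is generous. Integrals can be nested to any finite depth and need not be evaluated. The chain may change with $\beta$ and $\pi$, and every constant is available, however it depends on the model. If the time $t$ is analytic in $x$, it can be put in the library, and then formulas written in $t$ are covered as well. We call a function \emph{elementary} if it is a rational expression in $x$ and in logarithms and arctangents of rational functions of $x$.

\begin{lemma}\label{lem:equiv}
The following are equivalent: the efficient score has a closed form; the function $I$ has a closed form; equation \eqref{ode} has a nonzero solution in closed form. If all solutions of \eqref{ode} are elementary, then so are the efficient score and $I$ on $\Omega$.
\end{lemma}

Our main result is the following.

\begin{theorem}\label{thm:class}
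Fix censoring laws $K_0,K_1$ that are analytic on $\Omega$, and fix any library. Consider the condition that, for some real constants $c_1,\dots,c_4$,
\begin{equation}\label{family}
K_1=(c_1+c_2R)^2,\qquad \frac1{K_0}=\frac{c_3}{K_1}+\frac{c_4}{(1+R)^2}\qquad\text{on }\Omega .
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{family} holds, then the efficient score and $I$ are elementary on $\Omega$ for all $\beta\ne0$ and $\pi\in(0,1)$.
\item[(ii)] If \eqref{family} fails, then for Lebesgue almost every $(\beta,\pi)$ neither the efficient score nor $I$ has a closed form. The exceptional points $(e^\beta,\pi)$ lie on countably many algebraic curves.
\end{enumerate}
\end{theorem}

Thus no censoring law in this class is solvable for almost all parameters without being elementary for all of them, and enlarging the library gains nothing. When censoring does not depend on treatment, \eqref{family} says that $\sqrt{S_c}$ is an affine function of the baseline odds. For piecewise analytic laws the theorem applies on each piece.

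The exceptional set can be nonempty; see Section~\ref{sec:final}. For the following laws it is empty.

\begin{theorem}\label{thm:examples}
Suppose that $K_0=K_1=K$ on $\Omega$, where either
\begin{enumerate}
\item[(a)] $K=\exp(-cR^\nu)$, with $c>0$ and $\nu$ a positive rational number; or
\item[(b)] $K=(1+cR)^\nu$, with $c\nu<0$, and with $\nu=1$ or $\nu$ not an integer.
\end{enumerate}
Take $\cL=\{x,K\}$. Then for every $\beta\ne0$ and every $\pi\in(0,1)$, neither the efficient score nor $I$ has a closed form.
\end{theorem}

With a log-logistic baseline, $R$ is proportional to a power of $t$. Case (a) is then Weibull censoring with a rational ratio of the two shape parameters. If the baseline has shape one, the value $\nu=1$ gives exponential censoring in (a) and uniform censoring in (b).

Constant $K_0$ and $K_1$ satisfy \eqref{family}. The solvable class therefore contains every step function, including Kaplan--Meier and Breslow estimates of the censoring law that stay positive up to $\tau$. The next result needs no analyticity.

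\begin{proposition}\label{prop:step}
\begin{enumerate}
\item[(i)] If $K_0$ and $K_1$ are step functions with finitely many steps, then $V$ and $I(\rho)$ are given by \eqref{recursion} and \eqref{output} in Appendix~A.
\item[(ii)] For general $K_0,K_1$ and $\Delta>0$, put $\tilde K_a=\exp\{-\Delta\lfloor\Delta^{-1}\log(1/K_a)\rfloor\}$. These functions are constant on each of at most $1+2\Delta^{-1}\log(1/\epsilon)$ intervals. If $\tilde V$ is computed from them as in (i), then
\[
E\{(B\tilde V-\Seff)^2\}\le\sinh^2(\Delta/2)\,E(\Seff^2).
\]
\end{enumerate}
\end{proposition}

Appendix~B contains the proofs.

\section{Final remarks}\label{sec:final}

In Theorem~\ref{thm:class}(ii), ``almost every'' cannot be replaced by ``every''. Take $\rho\le1/2$ and
\[
K_0=K_1=\frac{(1-2x/3)^4}{(1-x)^2}.
\]
This is a nonincreasing function, and it violates \eqref{family}. At $\beta=\log3$ we have $b=3/2$, so $p_0=p_1$ is proportional to $y^4$. Then $(y^2-\kappa)/y^3$ solves \eqref{ode} for every $\pi$. We have not determined the exceptional set for a general censoring law.

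The impossibility results concern finite formulas as in Definition~\ref{def}. They do not exclude infinite series, such as a Fredholm resolvent, or higher special functions whose parameters or arguments vary with $\beta$ and $\pi$. In Theorem~\ref{thm:examples}(b), for instance, the equation is of Heun's type.

Nor do they make the score expensive to compute. With a step-function estimate of the censoring law, \eqref{score} needs one backward pass over the steps for each subject, and no estimate of the derivative $r$. For a continuous censoring law, Proposition~\ref{prop:step}(ii) bears on the choice of grid, which \citet{rbx} left open. Equal increments of the cumulative censoring hazards give, with $m$ intervals, a relative mean squared error of $O(m^{-2})$ for the score. The constant depends only on the lower bound for $S_c$. The large-sample theory of the resulting estimator, with estimated nuisance functions, is a separate question that we do not treat.

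\section*{Appendix}

\subsection*{Appendix A. Formulas}

Let $0=x_0<\dots<x_m=\rho$, and suppose that $K_a=K_{aj}$ on $(x_{j-1},x_j)$. Put $\omega_j=\{K_{0j}/(\kappa K_{1j})\}^{1/2}$ and
\begin{align*}
\ell_j(x)&=K_{0j}(b-1)(b-x)+\kappa K_{1j},\\
\Phi_j(x)&=\int_x^{x_j}\frac{du}{K_{0j}(u-b)^2+\kappa K_{1j}}
=\frac{\arctan\{\omega_j(x_j-b)\}-\arctan\{\omega_j(x-b)\}}{(\kappa K_{0j}K_{1j})^{1/2}} .
\end{align*}
Start from $U_m=1$, $d_{m+1}=0$ and $\ell_{m+1}=0$. For $j=m,\dots,1$ set
\begin{equation}\label{recursion}
d_j=d_{j+1}+\frac{\ell_j(x_j)-\ell_{j+1}(x_j)}{1-x_j}\,U_j,\qquad
U_{j-1}=U_j+d_j\Phi_j(x_{j-1}).
\end{equation}
All increments are nonnegative. Then
\begin{equation}\label{output}
V(x)=\frac{U_j+d_j\Phi_j(x)}{(1-x)U_0}\quad(x_{j-1}\le x\le x_j),\qquad
I(\rho)=(1-\pi)\Big\{\frac{d_1}{U_0}-\ell_1(0)\Big\}.
\end{equation}

As an illustration, take $K_0=K_1=1$ and let $\rho\uparrow1$. Then $m=1$ and $d_1\to\infty$. Put $s=\sqrt\kappa/\ell_1(0)$. The subtraction formula for the arctangent gives $\Phi_1(0)\to\kappa^{-1/2}\arctan s$, so that
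\[
I(1-)=\pi(1-\pi)\Big(\frac1{s\arctan s}-\frac1{s^2}\Big),\qquad
s=2\sqrt{\pi(1-\pi)}\,\sinh(|\beta|/2).
\]
This tends to the Wilcoxon value $\pi(1-\pi)/3$ as $\beta\to0$. The uncensored problem is the one studied by \citet{wu}, and we claim no priority for this special case.

\subsection*{Appendix B. Proofs of the main results}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
On the scale $x$ the survival functions of the arms $A=0$ and $A=1$ are $1-x$ and $-b(1-x)/y$. Their densities are $1$ and $b(b-1)/y^2$, and their hazards are $1/(1-x)$ and $(1-b)/\{(1-x)y\}$. The martingale isometry gives $E(BV\cdot BW\mid Z)=(1-\pi)\cE(V,W)$, where
\[
\cE(V,W)=\int_0^\rho\{p_0(yV)'(yW)'+\kappa p_1V'W'\}\,dx .
\]
This form is positive definite, because $V=(yV)'-yV'$.

The system \eqref{system} can be written as
\begin{equation}\label{firstorder}
V'=\frac{J-p_0yV}{q},\qquad J'=\frac{p_0(\kappa p_1V+yJ)}{q}.
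\end{equation}
It is linear with bounded coefficients, so it has a unique solution for given data at one point, and that solution is Lipschitz. For any solution and any Lipschitz $W$,
\begin{equation}\label{green}
\cE(V,W)=\int_0^\rho(JW'+J'W)\,dx=J(\rho)W(\rho)-J(0)W(0).
\end{equation}
The solutions with $J(\rho)=0$ form a line. A nonzero member has $-J(0)V(0)=\cE(V,V)>0$, so exactly one member has $V(0)=1$. From now on $V$ denotes that solution.

The likelihood calculation of \citet{rbx} gives $S_\beta=-\int_0^\tau A\,S(t\mid A,Z)\,dM(t)$. It also shows that a perturbation of $R$ in the direction $h$ has score
\[
\int_0^\tau\Big(\frac{\partial_th}{r}-\frac{h}{e^{\beta A}+R}\Big)dM(t)
=\int_0^\tau(e^{\beta A}+R)\frac{d}{dR}\Big(\frac{h}{e^{\beta A}+R}\Big)dM(t).
\]
Since $R(0,Z)=0$ throughout the model, the tangent space $\Lambda_R$ for $R$ is the closure of these scores over $h$ with $h(0,Z)=0$ and $\partial_th/r$ bounded; compare \citet[Section~2.2]{dabrowska}. Substitute $h=yW/(1-x)$, and use
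\[
\frac d{dR}=(1-x)^2\frac d{dx},\qquad 1+R=\frac1{1-x},\qquad e^\beta+R=\frac{y}{(1-b)(1-x)} .
\]
The score becomes $BW$, and the restriction becomes $W(0)=0$.

Next let $V_*=-b/y$. Then $(yV_*)'=0$ and $(1-x)yV_*'=-S(t\mid1,Z)$. Hence $S_\beta=BV_*$, and $V_*(0)=1$.

By \eqref{green}, $\cE(V,W)=0$ whenever $W(0)=0$. Taking $W=V_*-V$ shows that $BV$ and $B(V_*-V)$ have second moments at most $E(S_\beta^2)<\infty$. Thus $BV$ is orthogonal to $\Lambda_R$. As an integral with respect to $M$, it is also orthogonal to the scores for the censoring law and for the law of $(A,Z)$. Finally $S_\beta-BV=B(V_*-V)$ lies in $\Lambda_R$: restrict it to the values of $Z$ for which the Lipschitz constant of $V_*-V$ is at most $k$, and let $k\to\infty$. Hence $\Seff=BV$.

Integrating the integrand of $BV$ against the two hazards gives \eqref{score}. The variance formula is \eqref{green} with $W=V$.
\end{proof}

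\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
The fields in Definition~\ref{def} are closed under differentiation. In \eqref{score}, the coefficient of $\delta$ for $A=0$ minus that for $A=1$ is $(1-x)V$. So if the score has a closed form, $V$ has one. By uniqueness in \eqref{firstorder}, $V$ does not vanish identically on any subinterval.

Let $(V_\bullet,J_\bullet)$ and $(V_\circ,J_\circ)$ solve \eqref{firstorder} with values $(1,0)$ and $(0,1)$ at $x=0$. The system has trace zero, so $V_\bullet J_\circ-V_\circ J_\bullet=1$. Identity \eqref{green} on $[0,u]$ shows that $V_\circ(u)J_\circ(u)>0$ for $u>0$. Lemma~\ref{lem:score}, with follow-up stopped at $u$, and then \eqref{firstorder} give
\begin{equation}\label{info}
I=(1-\pi)\frac{J_\bullet}{J_\circ},\qquad I'=\frac{(1-\pi)\kappa p_0p_1}{qJ_\circ^2}.
\end{equation}
If $I$ has a closed form, so does $J_\circ$. So then does the nonzero solution $V_\circ=(qJ_\circ'/p_0-yJ_\circ)/(\kappa p_1)$.

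Conversely, let $W$ be a nonzero solution of \eqref{ode} in closed form. Away from the zeros of $W$, every solution is a linear combination of
\begin{equation}\label{reduction}
W\qquad\text{and}\qquad W\int\frac{dx}{qW^2},
\end{equation}
and so has a closed form. The remaining claims follow from \eqref{system}, \eqref{score} and \eqref{info}. For the last one, note also that $K_0$ and $K_1$ enter the ratio $J_\bullet/J_\circ$ only through $p_0/p_1$, and that this ratio is determined rationally by the solutions. Indeed, the Wronskian $V_\bullet V_\circ'-V_\circ V_\bullet'$ equals $1/q$, and $p_0'=-(qV_\circ')'/(yV_\circ)$. We use the last claim only when $p_0$ and $p_1$ are rational, and it is to be read with that restriction: then $J_\bullet$, $J_\circ$ and $I$ are elementary directly from \eqref{system} and \eqref{info}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Put $\gamma=\sqrt{p_1}$ and $H=1/p_0$. Since $K_0$ and $K_1$ are positive and nonincreasing, $\gamma'<0$ and $H'>0$ on $\Omega$. Since $R=x/(1-x)$, condition \eqref{family} is equivalent to
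\begin{equation}\label{family2}
\gamma''=0,\qquad H=c_3\gamma^{-2}+c_4 .
\end{equation}

Suppose that \eqref{family2} holds. Then $p_0$ and $p_1$ are rational, and $c_3\ne0$. Extend $\gamma$ as an affine function and let $W=c_3/\gamma(x)+c_4\gamma(b)$. This is a nonconstant rational function, and
\[
p_1W'=-c_3\gamma',\qquad p_0(yW)'=\gamma(b)
\]
are both constant. So $W$ solves \eqref{ode}. The integrand in \eqref{reduction} is rational, so all solutions are elementary. Part (i) follows from \eqref{system}, \eqref{score} and \eqref{info}.

We prove (ii) in five steps.

\medskip\noindent\emph{Step 1: the exceptional set.}
Let $\cF_*$ be the field generated over $\mathbb Q$ by the members of $\cL$ and their derivatives. It is countable. Call $(\beta,\pi)$ exceptional if the numbers $b$ and $\kappa$ are algebraically dependent over $\cF_*$.

Given a nonzero polynomial in two variables over $\cF_*$, evaluate its coefficients at a point of $\Omega$ where they are finite and not all zero. The real or the imaginary part of the result is a nonzero real polynomial, which vanishes at every real pair of constants annulling the original one. There are countably many polynomials over $\cF_*$, and the map $(e^\beta,\pi)\mapsto(b,\kappa)$ is birational. So the exceptional points lie on countably many algebraic curves.

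Suppose now that $(\beta,\pi)$ is not exceptional and that \eqref{ode} has a nonzero solution in closed form. By Lemma~\ref{lem:equiv} it suffices to deduce \eqref{family2}.

\medskip\noindent\emph{Step 2: a Riccati solution that is rational in the parameters.}
The field $\cF$ is generated over $\cF_*$ by constants. So $\{b,\kappa\}$ can be extended to a transcendence basis $\{b,\kappa\}\cup\mathcal B$ of $\cF$ over $\cF_*$ with $\mathcal B\subset\C$. Let $\cK=\cF_*(\mathcal B)$. This is a field of meromorphic functions that is closed under differentiation. The constants $b,\kappa$ are algebraically independent over $\cK$, and $\cF$ is algebraic over $\cK(b,\kappa)$.

Logarithmic derivatives of solutions of \eqref{ode} satisfy
\begin{equation}\label{riccati}
w'+w^2+\frac{q'}{q}\,w+\frac{yp_0'}{q}=0 .
\end{equation}
By Lemma~\ref{lem:liouville} in Appendix~C, \eqref{riccati} has a solution $w$ that is algebraic over $\cK(b,\kappa)$.

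Put $\zeta=q/p_1=\kappa+p_0y^2/p_1$. It is transcendental over $\cK(b)$ and generates $\cK(b,\kappa)$ over that field. Its derivative
\[
\zeta'=(p_0/p_1)'y^2+2(p_0/p_1)y
\]
lies in $\cK(b)$, and is nonzero because $y$ is transcendental over $\cK$. Also $q'/q=\zeta'/\zeta+p_1'/p_1$. Lemma~\ref{lem:unique}, with base field $\cK(b)$, gives $w\in\cK(b,\kappa)$.

\medskip\noindent\emph{Step 3: a solution that is polynomial in the parameters.}
We work in the factorial ring $\cK[b,\kappa]$, on which differentiation acts coefficientwise. The polynomial $q$ is irreducible, since it has degree one in $\kappa$ with leading coefficient a unit.

Let $f$ be an irreducible polynomial at which $w$ has a pole of order $k\ge1$. In \eqref{riccati}, $w^2$ has a pole of order $2k$, and the other terms have poles of order at most $k+1$. Hence $k=1$. Write $w=g/f$, with $g$ a unit of the local ring at $f$. Multiply \eqref{riccati} by $f^2$ and reduce modulo $f$.

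If $f=q$, we get $-gq'+g^2+gq'\equiv0$, which is impossible. So $f$ is not an associate of $q$, and we get $g^2\equiv gf'$, that is, $g\equiv f'$. Thus $w-f'/f$ has no pole at $f$. Also $f'\not\equiv0$, so $f$ is not an associate of $\kappa$.

Let $\Xi$ be the product of the distinct irreducible polynomials at which $w$ has a pole. Then $\kappa$ does not divide $\Xi$, and $v=w-\Xi'/\Xi$ is a polynomial. Define the degree of a rational function in $(b,\kappa)$ as the total degree of the numerator minus that of the denominator. Differentiation does not raise this degree. If $w$ had positive degree, then $w^2$ would have larger degree than every other term in \eqref{riccati}. So $w$, and therefore $v$, has degree at most zero. Hence $v\in\cK$.

Pass to a subinterval on which $v$ and the coefficients of $\Xi$ are analytic. There $\Xi\exp(\int v)$ solves \eqref{ode}. After division by $\exp(\int v)$, this statement is a polynomial relation between $b$ and $\kappa$ over $\cK$. By algebraic independence all its coefficients vanish. It therefore holds for \emph{all} complex values of $b$ and $\kappa$, and we now treat these as variables.

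Write $\Xi\exp(\int v)=\sum_{j\ge0}\kappa^jV_j(x;b)$. Each $V_j$ is a polynomial in $b$ with analytic coefficients, and $V_0\not\equiv0$. Comparing powers of $\kappa$ in \eqref{ode} gives
\begin{equation}\label{hierarchy}
\{p_0(yV_0)'\}'=0,\qquad y\{p_0(yV_{j+1})'\}'=-(p_1V_j')'\quad(j\ge0).
\end{equation}
We may take $b$ inside the subinterval, although such values have no statistical meaning. Then $y$ vanishes at $x=b$, and
\begin{equation}\label{constraint}
(p_1V_j')'=0\quad\text{at }x=b,\qquad j\ge0 .
\end{equation}

\medskip\noindent\emph{Step 4: the constraint for $j=0$.}
Let $\varphi$ be a primitive of $H$. By the first equation in \eqref{hierarchy}, the coefficient of each power of $b$ in $yV_0$ lies in the span of $1$ and $\varphi$. So
\[
yV_0=\alpha_0(b)+\alpha_1(b)\varphi(x)
\]
for polynomials $\alpha_0,\alpha_1$ that are not both zero. Setting $b=x$ gives $\alpha_0(x)+\alpha_1(x)\varphi(x)=0$. Hence $\alpha_1\ne0$, and \emph{$H$ is a rational function of $x$}.

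Fix $b$ in the subinterval with $\alpha_1(b)\ne0$, and divide all the $V_j$ by $\alpha_1(b)$. Then
\[
V_0=\frac{\varphi(x)-\varphi(b)}{x-b}.
\]
At $x=b$ we have $V_0=H$, $V_0'=H'/2$ and $V_0''=H''/3$. So \eqref{constraint} reads $p_1'H'/2+p_1H''/3=0$ at $b$. This holds for all but finitely many $b$, and hence identically. Therefore
\begin{equation}\label{first}
H'=c\gamma^{-3}\qquad\text{for a constant }c>0 .
\end{equation}

\medskip\noindent\emph{Step 5: the constraint for $j=1$.}
Keep $b$ fixed and let $\xi=\gamma^2V_0'$. By \eqref{constraint}, $\xi'=y\mu$ for an analytic function $\mu$. The identity $(y^2V_0')'=yH'$ and \eqref{first} give
\[
\gamma y\xi'+2(\gamma-y\gamma')\xi=c .
\]
In particular $\xi(b)\neq0$. Differentiating and dividing by $y$,
\[
\gamma y\mu'+(4\gamma-y\gamma')\mu=2\gamma''\xi .
\]
Evaluate this identity and its derivative at $x=b$, where $\xi'=0$:
\begin{equation}\label{mu}
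\mu=\frac{\gamma''\xi}{2\gamma},\qquad \mu'=\frac{2\gamma'''\xi-3\gamma'\mu}{5\gamma}\qquad\text{at }x=b .
\end{equation}

By \eqref{hierarchy}, $\{p_0(yV_1)'\}'=-\mu$. Adding a constant multiple of $V_0$ to $V_1$ affects neither this equation nor \eqref{constraint}. So we may assume $V_1(b)=0$. Then $(yV_1)'=-H\int_b^x\mu$, which gives
\[
V_1'=-\tfrac12H\mu,\qquad V_1''=-\tfrac13(2H'\mu+H\mu')\qquad\text{at }x=b .
\]
The constraint $V_1''+2(\gamma'/\gamma)V_1'=0$ at $x=b$ becomes $\mu'+(2H'/H+3\gamma'/\gamma)\mu=0$. Inserting \eqref{mu},
\[
\gamma'''+\Big(\frac{5H'}{2H}+\frac{3\gamma'}{\gamma}\Big)\gamma''=0 .
\]
Again this holds at all but finitely many points, and hence identically. So $\gamma''\gamma^3H^{5/2}$ equals a constant $d$.

We claim that $d=0$. By \eqref{first}, $\gamma'/\gamma=-H''/(3H')$. This is a rational function with only simple poles, and it is $O(1/x)$ at infinity. So $Q=\gamma''/\gamma$ is rational, has poles of order at most two, and is $O(x^{-2})$ at infinity. By \eqref{first},
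\[
d^6=\frac{c^8\,Q^6H^{15}}{(H')^8},
\]
which is an identity between rational functions.

Being rational and nonconstant, $H$ has a zero on the Riemann sphere, of some order $k\ge1$. If the zero is finite, the right side vanishes there to order at least $-12+15k-8(k-1)=7k-4>0$. If the zero is at infinity, the right side vanishes there to order at least $12+15k-8(k+1)=7k+4>0$. In either case $d=0$.

Hence $\gamma''=0$, and $\gamma'$ is a nonzero constant. Integrating \eqref{first} gives $H=c_3\gamma^{-2}+c_4$ with real constants. This is \eqref{family2} on the subinterval, and by analyticity it holds on $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
By Lemma~\ref{lem:equiv} it suffices to rule out a nonzero solution $V$ of \eqref{ode} in closed form. Suppose there is one. Let $g=\sqrt K$, $\gamma=(1-x)g$ and $W=\gamma V$. Since $p_0=p_1=\gamma^2$, equation \eqref{ode} becomes
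\[
\{(y^2+\kappa)W'\}'=(\gamma''/\gamma)(y^2+\kappa)W .
\]
Use $R$ as the variable, with subscripts for derivatives. We have $d/dx=(1+R)^2\,d/dR$ and $\gamma''/\gamma=(1+R)^4g_{RR}/g$. Therefore
\[
(\psi W_R)_R=\frac{g_{RR}}{g}\,\psi W,\qquad \psi=\{(1-b)R-b\}^2+\kappa(1+R)^2 .
\]
The quadratic $\psi$ is positive on the real line, so it has two simple nonreal zeros.

In case (a), let $u=R$ and choose a positive integer $n$ with $n\nu$ an integer. In case (b), let $u=R+1/c$ and $n=1$. Put $z=u^{1/n}$, $D=u\,d/du=(z/n)\,d/dz$ and $\eta=Dg/g$. Thus $\eta=-c\nu z^{n\nu}/2$ in case (a), and $\eta=\nu/2$ in case (b). The equation for $W$ is
\begin{equation}\label{zeq}
W_{zz}+\Big(\frac{\psi_z}{\psi}+\frac{1-n}{z}\Big)W_z=\frac{n^2}{z^2}(D\eta+\eta^2-\eta)W .
\end{equation}
The zeros of $\psi$ as a polynomial in $z$ are simple and nonzero.

The derivations $d/dx$ and $d/dz$ differ by a factor in $\C(z)$, and $g_z/g\in\C(z)$. So $W$ lies in a Liouvillian extension of $\C(z)$. Apply Lemma~\ref{lem:liouville}, and then Lemma~\ref{lem:unique} at each zero of $\psi$. The Riccati equation of \eqref{zeq} has a solution in $\C(z)$ with no pole at a zero of $\psi$. At any other point $z\ne0$ the coefficients of \eqref{zeq} are regular, so a pole there is simple with residue one.

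Multiply this solution by $z/n$ and call the result $w$. It satisfies
\begin{equation}\label{euler}
Dw+w^2+(D\psi/\psi-1)w=D\eta+\eta^2-\eta .
\end{equation}
The operator $D$ does not raise the order of a pole at $0$ or at infinity. Also $D\psi/\psi$ equals $0$ at $z=0$ and tends to $2$ at infinity. So $w$ has no pole at $0$, since nothing in \eqref{euler} could cancel that of $w^2$. Consequently
\[
w=w(0)+w_+(z)+\frac1n\sum_{i=1}^k\frac{z}{z-z_i}
\]
for some $k\ge0$, some $z_i\neq 0$, and a polynomial $w_+$ without constant term. The constant term of the expansion of $w$ at infinity is
\begin{equation}\label{count}
w_\infty=w(0)+k/n .
\end{equation}

In case (a), evaluating \eqref{euler} at $z=0$ gives $w(0)\in\{0,1\}$, so $w_\infty\ge0$. The right side of \eqref{euler} is $\eta^2+(\nu-1)\eta$. Hence at infinity $w$ has the same order as $\eta$, and $(w-\eta)(w+\eta)=O(\eta)$. One of the two factors has the order of $\eta$, so the other is bounded. Thus $w=\pm\eta+w_\infty+O(1/z)$. The terms of order $\eta$ in \eqref{euler} now give $\pm(\nu+2w_\infty+1)=\nu-1$. So $w_\infty$ is $-1$ or $-\nu$, a contradiction.

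In case (b), the right side of \eqref{euler} is constant, so $w_+=0$. Evaluating at $0$ and at infinity,
\[
w(0)^2-w(0)=\eta^2-\eta=w_\infty^2+w_\infty .
\]
So $w(0)\in\{\eta,1-\eta\}$ and $w_\infty\in\{\eta-1,-\eta\}$. By \eqref{count}, $k\in\{-1,\nu-2,-\nu\}$. None of these is a nonnegative integer if $\nu=1$ or if $\nu$ is not an integer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
(i) On the $j$th interval let $U=U_j+d_j\Phi_j$ and $V=U/(1-x)$. Then $(K_{0j}y^2+\kappa K_{1j})U'=-d_j$. Using $y+1-x=1-b$, we find
\[
J=qV'+p_0yV=\ell_jU-(1-x)d_j
\]
and
\[
J'=K_{0j}\{(1-b)U+(1-x)yU'\}=p_0(yV)' .
\]
The recursion \eqref{recursion} states that $J$ and $U$ are continuous and that $J(\rho)=0$. Dividing by $U_0\ge1$ and applying Lemma~\ref{lem:score} gives \eqref{output}.

(ii) Each $\tilde K_a$ has at most $\Delta^{-1}\log(1/\epsilon)$ jumps, and $K_a\le\tilde K_a\le e^\Delta K_a$. The rest is a form of the Kantorovich inequality. Let $\tilde\cE$ be the form $\cE$ computed from the $\tilde K_a$, and let $\|\cdot\|$ be the norm of $\cE$. Since $\cE\le\tilde\cE\le e^\Delta\cE$, the symmetric form $\cE-2\tilde\cE/(1+e^\Delta)$ has norm at most $\tanh(\Delta/2)$.

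The function $W=\tilde V-V$ vanishes at $0$. So \eqref{green} gives $\cE(V,W)=\tilde\cE(\tilde V,W)=0$. Hence
\[
\|W\|^2=\cE(\tilde V,W)\le\tanh(\Delta/2)\,\|\tilde V\|\,\|W\|,\qquad \|\tilde V\|^2=\|V\|^2+\|W\|^2 .
\]
It follows that $\|W\|^2\le\sinh^2(\Delta/2)\|V\|^2$. Multiply by $1-\pi$ and average over $Z$.
\end{proof}

\subsection*{Appendix C. Additional lemmas}

Both lemmas concern a Riccati equation
\begin{equation}\label{genric}
w'+w^2+f_1w+f_0=0
\end{equation}
over a differential field of characteristic zero. We use two standard facts. First, a derivation extends uniquely to an algebraic extension. In particular, every conjugate of an algebraic solution of \eqref{genric} is again a solution. Second, the formal Puiseux series over an algebraically closed field of characteristic zero form an algebraically closed field.

The first lemma is classical \citep{kolchin,rosenlicht,vdps}; its short proof is included for completeness.

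\begin{lemma}\label{lem:liouville}
Let $f_0,f_1\in\cF_0$. If $V''+f_1V'+f_0V=0$ has a nonzero solution in a Liouvillian extension $\cF_k$ of $\cF_0$, then \eqref{genric} has a solution that is algebraic over $\cF_0$.
\end{lemma}

\begin{proof}
The element $V'/V$ of $\cF_k$ solves \eqref{genric}. So it suffices to pass from a solution $w$ algebraic over $\cF_j(u_j)$ to one algebraic over $\cF_j$. There is nothing to prove if $u=u_j$ is algebraic over $\cF_j$.

Otherwise expand $w$ as a Puiseux series in decreasing powers of $u$, with coefficients algebraic over $\cF_j$. By uniqueness of the extension, the derivation acts termwise. Since $u'\in\cF_j$ or $u'/u\in\cF_j$, it raises no exponent. The leading exponent of $w$ cannot be positive, because the leading term of $w^2$ would not cancel in \eqref{genric}. Taking the coefficient of $u^0$ in \eqref{genric} now shows that the coefficient of $u^0$ in $w$ is a solution.
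\end{proof}

The second lemma is an algebraic form of the familiar fact that a logarithmic singularity singles out one solution up to a constant factor.

\begin{lemma}\label{lem:unique}
Let $\cK\subset\cK(\zeta)$ be differential fields, with $\zeta$ transcendental over $\cK$ and $\zeta'\in\cK\setminus\{0\}$. Let $f_0,f_1\in\cK(\zeta)$, and suppose that $f_1-\zeta'/\zeta$ and $\zeta f_0$ have no pole at $\zeta=0$. Then any solution of \eqref{genric} that is algebraic over $\cK(\zeta)$ belongs to $\cK(\zeta)$ and has no pole at $\zeta=0$.
\end{lemma}

\begin{proof}
Embed the algebraic closure of $\cK(\zeta)$ in the field of Puiseux series in increasing powers of $\zeta$ over the algebraic closure of $\cK$. The derivation acts termwise, by $(c\zeta^\alpha)'=c'\zeta^\alpha+\alpha c\zeta'\zeta^{\alpha-1}$.

Suppose that a solution has leading term $c\zeta^\alpha$ with $c\neq0$ and $\alpha<0$. The candidates for the lowest term of \eqref{genric} are
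\[
c^2\zeta^{2\alpha}\qquad\text{and}\qquad(\alpha+1)c\zeta'\zeta^{\alpha-1}.
\]
The first is not cancelled if $\alpha\le-1$, and the second is not cancelled if $-1<\alpha<0$. So no solution has a negative exponent.

If $w_1\ne w_2$ are solutions, their difference satisfies
\[
(w_1-w_2)'+(w_1+w_2+f_1)(w_1-w_2)=0 .
\]
Let $c\zeta^\alpha$ be the leading term of $w_1-w_2$, so that $\alpha\ge0$. The left side has the nonzero lowest term $(\alpha+1)c\zeta'\zeta^{\alpha-1}$, a contradiction. So there is at most one algebraic solution. It equals all its conjugates, and hence belongs to $\cK(\zeta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bennett(1983)]{bennett}
Bennett, S. (1983). Analysis of survival data by the proportional odds model. \emph{Statistics in Medicine}, \textbf{2}, 273--277.

\bibitem[Bickel(1986)]{bickel}
Bickel, P.~J. (1986). Efficient testing in a class of transformation models. In \emph{Papers on Semiparametric Models at the ISI Centenary Session}. CWI, Amsterdam.

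\bibitem[Bickel et~al.(1993)]{bkrw}
Bickel, P.~J., Klaassen, C.~A.~J., Ritov, Y., and Wellner, J.~A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press, Baltimore.

\bibitem[Dabrowska(2006)]{dabrowska}
Dabrowska, D.~M. (2006). Information bounds and efficient estimation in a class of censored transformation models. arXiv:math/0608088.

\bibitem[Dabrowska and Doksum(1988)]{dd}
Dabrowska, D.~M. and Doksum, K.~A. (1988). Estimation and testing in a two-sample generalized odds-rate model. \emph{Journal of the American Statistical Association}, \textbf{83}, 744--749.

\bibitem[Drach(1919)]{drach}
Drach, J. (1919). Sur l'int\'egration par quadratures de l'\'equation $d^2y/dx^2=[\varphi(x)+h]y$. \emph{Comptes Rendus de l'Acad\'emie des Sciences, Paris}, \textbf{168}, 337--340.

\bibitem[Harrington and Fleming(1982)]{hf}
Harrington, D.~P. and Fleming, T.~R. (1982). A class of rank test procedures for censored survival data. \emph{Biometrika}, \textbf{69}, 553--566.

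\bibitem[Kolchin(1948)]{kolchin}
Kolchin, E.~R. (1948). Algebraic matric groups and the Picard--Vessiot theory of homogeneous linear ordinary differential equations. \emph{Annals of Mathematics}, \textbf{49}, 1--42.

\bibitem[Kovacic(1986)]{kovacic}
Kovacic, J.~J. (1986). An algorithm for solving second order linear homogeneous differential equations. \emph{Journal of Symbolic Computation}, \textbf{2}, 3--43.

\bibitem[Murphy et~al.(1997)]{murphy}
Murphy, S.~A., Rossini, A.~J., and van der Vaart, A.~W. (1997). Maximum likelihood estimation in the proportional odds model. \emph{Journal of the American Statistical Association}, \textbf{92}, 968--976.

\bibitem[Rava et~al.(2023)]{rbx}
Rava, D., Bradic, J., and Xu, R. (2023). Semiparametrically efficient score for the survival odds ratio. arXiv:2310.14448.

\bibitem[Rosenlicht(1973)]{rosenlicht}
Rosenlicht, M. (1973). An analogue of l'Hospital's rule. \emph{Proceedings of the American Mathematical Society}, \textbf{37}, 369--373.

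\bibitem[Scharfstein et~al.(1998)]{scharfstein}
Scharfstein, D.~O., Tsiatis, A.~A., and Gilbert, P.~B. (1998). Semiparametric efficient estimation in the generalized odds-rate class of regression models for right-censored time-to-event data. \emph{Lifetime Data Analysis}, \textbf{4}, 355--391.

\bibitem[van der Put and Singer(2003)]{vdps}
van der Put, M. and Singer, M.~F. (2003). \emph{Galois Theory of Linear Differential Equations}. Springer, Berlin.

\bibitem[Wu(1995)]{wu}
Wu, C.~O. (1995). Estimating the real parameter in a two-sample proportional odds model. \emph{Annals of Statistics}, \textbf{23}, 376--395.

\end{thebibliography}

\medskip
\noindent\textbf{Note on Lemma~\ref{lem:equiv}.} The last sentence of that lemma is proved only under the additional hypothesis that $K_0$ and $K_1$ are rational functions of $x$ on $\Omega$. This hypothesis holds in Theorem~\ref{thm:class}(i), the only place where the sentence is relevant. The three equivalences in the lemma, and all other results, hold as stated.

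\end{document}
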